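# Accelerated Contrastive Bounds: Optimal Rates for Sequential Bayesian Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce *sequential Slice Contrastive Estimation* (sSCE), a lower bound on the expected information gain (EIG) of a design policy. It uses the same $L+1$ likelihood values as the sPCE bound of Foster et al. (2021), who proved an $O(1/L)$ gap when the likelihood ratio lies in an interval $[\kappa_1,\kappa_2]$. In every model, sSCE increases to the EIG and is at least as tight as sPCE with order $L^2$ samples. For every $s>0$, its gap is $O(L^{-2s})$ when the ratio has a finite $s$th moment. Both guarantees are optimal up to constants among bounds computed from these likelihood values. We also solve the problem under the original assumption: the smallest achievable worst-case gap is, up to a polynomial factor,
$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^L,\qquad \kappa=\min\{\kappa_2,1/\kappa_1\}.$$
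Finally, we characterize up to a constant factor the exponential rates attainable when the upper bound on the ratio is unknown.

## 1. Introduction

Bayesian experimental design ranks experiments by the information they are expected to provide about a parameter $\theta$. Foster et al. (2021) showed that a whole adaptive design policy can be trained on this criterion. Since the EIG is intractable, they maximize a lower bound, sPCE, which compares the parameter that generated the data with $L$ contrastive draws from the prior.

Their main theorem states that sPCE increases to the EIG at rate $O(1/L)$, provided the likelihood ratio is bounded above and away from zero. This convergence is slow, and sPCE never exceeds $\log(L+1)$. Recent evaluations use millions of contrastive samples (Phillips et al., 2026).

We ask how tight a lower bound can be made from the same likelihood values. Our starting point is a reduction of any model to one random variable $A\in(0,1]$. The EIG equals $\mathbb E[-\log A]$, every polynomial of degree $L$ in $A$ can be estimated without bias, and sPCE itself can be bounded in terms of $A$. We then construct polynomials that increase to $-\log a$, and prove matching impossibility results.

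Like the theorem they improve, our results concern the value of the bound. The variance of its Monte Carlo estimate can be large, a point we return to in §4.4 and §6.

## 2. Background

### 2.1 Sequential PCE

A policy $\pi$ selects designs $\xi_t=\pi(h_{t-1})$, where $h_t$ lists the first $t$ designs and outcomes. The full history has likelihood $p(h_T|\theta,\pi)=\prod_t p(y_t|\theta,\xi_t)$ and marginal density $p(h_T|\pi)$. By a *model* we mean a prior, a likelihood and a policy.

Draw $(\theta_0,h_T)$ from the model and $\theta_1,\theta_2,\dots$ independently from the prior. Write
$$w_\ell=p(h_T|\theta_\ell,\pi),\qquad r_\ell=\frac{w_\ell}{p(h_T|\pi)},\qquad \mu_s=\mathbb E[r_0^s].$$
A condition such as $r\le\kappa$ means that $r_1\le\kappa$ almost surely, which implies the same for $r_0$. The EIG and the sPCE bound are
$$\mathcal I_T(\pi)=\mathbb E[\log r_0],\qquad \mathcal L_T(\pi,L)=\mathbb E[g_L],\qquad g_L=\log\frac{w_0}{\frac1{L+1}\sum_{\ell=0}^L w_\ell}.$$
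Theorem 2 of Foster et al. (2021) assumes
$$0<\kappa_1\le r\le\kappa_2<\infty\tag{1}$$
and shows that $\mathcal L_T(\pi,L)\uparrow\mathcal I_T(\pi)$. Its proof bounds the gap by $(\mu_1-1)/(L+1)$.

### 2.2 Contrastive objectives

An *$L$-sample objective* is a quantity
$$\mathcal B=\mathbb E[G(w_0,\dots,w_L,\omega)],$$
where $\omega$ is independent auxiliary randomness. The function $G$ and the law of $\omega$ are the same for all models under consideration, and $G$ is integrable in each. The objective is *valid* if $\mathcal B\le\mathcal I_T(\pi)$ in every model.

This class contains sPCE, nested Monte Carlo and their jackknife corrections. All our optimality statements refer to it.

## 3. Rethinking Contrastive Bounds

Let $U$ be an independent uniform variable on $(0,1)$. Treat $Uw_0$ as the level of a rejection sampler, and set
$$X_\ell=\min\Big\{1,\frac{w_\ell}{Uw_0}\Big\},\qquad A=\mathbb E[X_1\mid\theta_0,h_T,U].$$
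Thus $A$ is the probability that a prior draw is accepted at this level.

**Theorem 1 (Slice reduction).** *The following hold in every model.*

*(a) $\mathcal I_T(\pi)=\mathbb E[-\log A]$.*

*(b) For a polynomial $P(a)=\sum_{i=0}^Lc_ia^i$, the quantity $\mathbb E[P(A)]$ is an $L$-sample objective with the bounded integrand*
$$G_P=\sum_{i=0}^Lc_iX_1\cdots X_i.\tag{2}$$

*(c) $\mathbb E[A^{-s}]\le\mu_s$ for all $s>0$. If $r\le\kappa$, then $A\ge1/\kappa$.*

*(d) For every integer $M\ge0$,*
$$\mathcal L_T(\pi,M)\le\mathbb E\Big[-\log\Big(A+\frac{1-A}{2(M+1)}\Big)\Big].$$

All proofs are in Appendix A. By concavity of the logarithm, (a) and (d) show that the gap of sPCE is at least $\mathcal I_T(\pi)/(2M+2)$. A faster rate therefore requires a different integrand.

## 4. Slice Contrastive Estimation

By Theorem 1, any polynomial lying below $-\log a$ on $(0,1]$ gives a valid objective. We now choose these polynomials.

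### 4.1 An accelerated bound

Let $F_m$ be the Fejér polynomial of degree $m-1$, defined by
$$F_m(\sin^2\varphi)=\frac{\sin^2 m\varphi}{m^2\sin^2\varphi}.$$
For $x=\sinh^2v$ with $v>0$, put $\lambda_m(x)=4m^2e^{-2mv}\tanh v$. For $a\in(0,1]$ we have
$$-\log a=(1-a)\int_0^\infty\frac1{a+x}\,\frac{dx}{1+x},\qquad \frac1{a+x}=\sum_{m\ge1}\lambda_m(x)F_m(a).\tag{3}$$
All terms are nonnegative. We keep the first $k$ terms and damp the rest with a polynomial filter $Q$:
$$R_{k,Q}(a)=(1-a)\int_0^\infty\frac{Q(a)}{Q(-x)}\sum_{m>k}\lambda_m(x)F_m(a)\,\frac{dx}{1+x},\qquad P_{k,Q}(a)=-\log a-R_{k,Q}(a).\tag{4}$$
Lemma 7 shows that $P_{k,Q}$ is a polynomial of degree at most $k+\deg Q$.

For $L\ge1$, take $p_j=1/(j(j+1))$ and
$$Q_L=\prod_{j\ge1}F_{2^j}^{\,n_j},\qquad n_j=\Big\lfloor\sqrt{L/2^{j+3}}\Big\rfloor+\Big\lfloor Lp_j/2^{j+4}\Big\rfloor.\tag{5}$$
The sSCE bound is
$$\mathcal S_T(\pi,L)=\mathbb E\big[P_{\lceil L/2\rceil,Q_L}(A)\big].$$
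Its coefficients depend only on $L$.

**Theorem 2 (Sequential SCE).** *$\mathcal S_T(\pi,L)$ is a valid $L$-sample objective, and the following hold in every model.*

*(i) $\mathcal S_T(\pi,L)\uparrow\mathcal I_T(\pi)$ as $L\to\infty$, even if the limit is infinite.*

*(ii) $\mathcal S_T(\pi,L)\ge\mathcal L_T(\pi,M)$ whenever $M+1\le L^2/24$.*

*(iii) For every $s>0$ with $\mu_s<\infty$,*
$$\mathcal I_T(\pi)-\mathcal S_T(\pi,L)\le C_s\,\mu_s\,L^{-2s},$$
*where $C_s$ depends only on $s$. For $s=1$, the gap is at most $\log(1+12(\mu_1-1)/L^2)$.*

*(iv) If $r\le\kappa$, then*
$$\mathcal I_T(\pi)-\mathcal S_T(\pi,L)\le4\,\mathcal I_T(\pi)\exp\Big(-\frac{L}{300\sqrt\kappa\,\log^2(e\kappa)}\Big).$$

Part (ii) compares the two bounds in each individual model. In particular, sSCE can reach $2\log L-O(1)$, twice the ceiling of sPCE.

### 4.2 Optimality

**Theorem 3 (Limits of acceleration).** *Let $L\ge1$, and let $\mathcal B$ be a valid $L$-sample objective.*

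*(a) If $\mathcal B\ge\mathcal L_T(\pi,M)$ in every model, then $M+1\le54(L+1)^2$.*

*(b) For each $s>0$, some model with $\mu_s\le2$ has $\mathcal I_T(\pi)-\mathcal B\ge(L+1)^{-2s}/54$.*

*(c) Call exponents $\gamma_1,\gamma_2,\ldots\in(0,1]$ attainable if a single sequence of $L$-sample objectives $\mathcal B_L$ satisfies, for every fixed $j$,*
$$\sup_{\text{models with }r\le4^j}|\mathcal I_T(\pi)-\mathcal B_L|=O(e^{-\gamma_jL}).$$
*Attainability requires $\sum_j2^j\gamma_j\le2\pi$. Conversely, if $\sum_j2^j\gamma_j\le1/32$, the exponents are attained by valid objectives that also satisfy Theorem 2(i)–(iii).*

Parts (ii) and (iii) of Theorem 2 are therefore sharp up to constants. In part (iv), no sequence of objectives can replace $\log^2(e\kappa)$ by $\log(e\kappa)$, whatever constant replaces $300$.

### 4.3 The exact rate for bounded ratios

The logarithmic loss is the price of not knowing $\kappa$. When the constants in (1) are known, we can find the best exponent exactly.

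**Theorem 4 (Optimal geometric rate).** *Fix $0<\kappa_1<1<\kappa_2<\infty$ and $L\ge1$. Put*
$$\kappa=\min\{\kappa_2,1/\kappa_1\},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*There is an explicit $L$-sample objective $\mathcal B$ such that, in every model satisfying (1),*
$$(1-4\rho^L)\,\mathcal I_T(\pi)\le\mathcal B\le\mathcal I_T(\pi).$$
*In particular, its gap is at most $4\rho^L\log\kappa_2$. Conversely, for every $L$-sample objective $\mathcal B$, lower bound or not, some model satisfying (1) has*
$$|\mathcal I_T(\pi)-\mathcal B|\ge\frac{\rho^{L+2}}{\sqrt\kappa\,(L+2)^2}.$$

When $\kappa=\kappa_2$, our objective remains a lower bound in models that violate (1). The case $\kappa=1/\kappa_1$ uses a second identity, with levels above $w_0$, and we claim its guarantee only under (1).

### 4.4 Controlling the integrand

The coefficients in (2) can be exponentially large in the degree. Averaging the likelihoods in blocks lets us choose the degree separately from $L$.

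**Proposition 5 (Blocking).** *Let $L+1=b(K+1)$ with integers $b\ge1$ and $K\ge3$. There is an $L$-sample objective $\mathcal B$, whose integrand differs from $g_{b-1}$ by at most $6^K$, such that in every model*
$$\mathcal L_T\big(\pi,\,b\lfloor K^2/6\rfloor-1\big)\le\mathcal B\le\mathcal I_T(\pi).$$

Taking $K$ close to $\delta\log_6L$ gives a correction of size $O(L^\delta)$. The resulting bound dominates sPCE with order $\delta L\log L$ samples.

## 5. Related Work

The closest result is Theorem 2 of Foster et al. (2021), which builds on InfoNCE (van den Oord et al., 2018; Poole et al., 2019) and PCE (Foster et al., 2020). The gap of these bounds is the soft-covering error of channel resolvability. The standard estimate $\mathbb E\log(1+r_0/(L+1))$ for that error (see Hayashi, 2006) gives rate $L^{-s}$ for $s\le1$. Theorem 2(iii) doubles this exponent and covers all $s>0$.

Learned proposals (Foster et al., 2020) and annealing (Brekelmans et al., 2022) tighten contrastive bounds by changing how parameters are sampled. Jackknife corrections reduce the bias but lose the bound property (Nowozin, 2018). Multilevel methods (Goda et al., 2022) and randomly truncated Taylor series (Chopin et al., 2024) remove bias under moment or tuning conditions, using an unbounded random number of samples. Estimating powers by products, as in (2), is standard in the latter work.

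Reducing bias by polynomial approximation comes from entropy and divergence estimation on discrete alphabets (Paninski, 2003; Jiao et al., 2015; Wu and Yang, 2016; Han et al., 2016; Bu et al., 2018). The inverse-square approximation error, the $L\log L$ effect and the use of approximation theory for converses are known there. Theorem 1 carries this approach to arbitrary likelihoods with an unknown normalizer, and our polynomials keep the bound one-sided and monotone.

The level $Uw_0$ is the auxiliary variable of slice sampling (Neal, 2003). After normalization, its density is the width function that Goc and Flamich (2024) use to represent relative entropy. Expansion in Fejér kernels is classical (Zygmund, 1959), as is Chebyshev acceleration (Golub and Varga, 1961). The filters (5) and the summability condition in Theorem 3(c) follow the theory of fast decreasing polynomials (Ivanov and Totik, 1990).

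## 6. Discussion

**Limitations and Future Work.** A smaller gap at fixed $L$ need not mean a smaller total Monte Carlo cost. At full degree the variance can be exponentially large in $L$, a difficulty already seen in entropy estimation (Paninski, 2003). Proposition 5 controls the integrand at the expense of part of the gain. We have run no experiments and make no claim about policy training. Our converses do not cover methods that adapt their proposals to the history, and Theorem 4 leaves the polynomial prefactor open.

**Conclusions.** The $1/L$ rate and the $\log(L+1)$ ceiling come from the way sPCE combines its likelihood values. The same values support a monotone lower bound that matches sPCE with order $L^2$ samples in every model, and this order cannot be improved. Under assumption (1), the optimal convergence is geometric with ratio $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

## References

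- Brekelmans, Huang, Ghassemi, Ver Steeg, Grosse, Makhzani (2022). Improving mutual information estimation with annealed and energy-based bounds. ICLR.
- Bu, Zou, Liang, Veeravalli (2018). Estimation of KL divergence: optimal minimax rate. arXiv:1607.02653.
- Chopin, Crucinio, Singh (2024). Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313.
- Foster, Ivanova, Malik, Rainforth (2021). Deep adaptive design: amortizing sequential Bayesian experimental design. ICML.
- Foster, Jankowiak, O'Meara, Teh, Rainforth (2020). A unified stochastic gradient approach to designing Bayesian-optimal experiments. AISTATS.
- Goc, Flamich (2024). On channel simulation with causal rejection samplers. arXiv:2401.16579.
- Goda, Hironaka, Kitade, Foster (2022). Unbiased MLMC stochastic gradient-based optimization of Bayesian experimental designs. arXiv:2005.08414.
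- Golub, Varga (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. Numer. Math.
- Han, Jiao, Weissman (2016). Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.
- Hayashi (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. IEEE Trans. Inf. Theory.
- Ivanov, Totik (1990). Fast decreasing polynomials. Constr. Approx.
- Jiao, Venkat, Han, Weissman (2015). Minimax estimation of functionals of discrete distributions. arXiv:1406.6956.
- Neal (2003). Slice sampling. Ann. Statist.
- Nowozin (2018). Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. ICLR.
- van den Oord, Li, Vinyals (2018). Representation learning with contrastive predictive coding. arXiv:1807.03748.
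- Paninski (2003). Estimation of entropy and mutual information. Neural Comput.
- Phillips, Kerrigan, Rainforth (2026). Bayesian experimental design via score matching. arXiv:2607.08335.
- Poole, Ozair, van den Oord, Alemi, Tucker (2019). On variational bounds of mutual information. ICML.
- Wu, Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. arXiv:1407.0381.
- Zygmund (1959). *Trigonometric Series*. Cambridge University Press.

## Appendix A. Proofs

We abbreviate $h=h_T$, $\mathcal I=\mathcal I_T(\pi)$ and $\mathcal L(M)=\mathcal L_T(\pi,M)$. The Chebyshev polynomials are denoted by $\mathsf T_m$.

### A.1 Two lemmas

**Lemma 6.** *If $N\sim\mathrm{Bin}(n-1,a)$ with $0<a\le1$, then*
$$\mathbb E\log\frac{1+N}{n}\ge\log\Big(a+\frac{1-a}{2n}\Big).$$

*Proof.* The case $a=1$ is immediate. Otherwise put
$$\tau=\frac{1-a}{a},\qquad Y=\frac{1+N}{a},\qquad y(x)=-\log(1-a+ae^{-x/a}).$$
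Then $\mathbb Ee^{-xY}=y'(x)e^{-ny(x)}$, with $y(0)=0$ and $y'(0)=1$. On its domain, the inverse function satisfies
$$x'(y)=\frac1{1-\tau(e^y-1)}\ge e^{\tau y}.$$
Integrating and applying Jensen's inequality gives $x(y)\ge ye^{\tau y/2}$. Frullani's formula and a change of variables now yield
$$\begin{aligned}\mathbb E\log\frac Yn&=\lim_{\delta\downarrow0}\int_\delta^\infty\big(e^{-nx}-y'(x)e^{-ny(x)}\big)\frac{dx}x\\&\ge\lim_{\delta\downarrow0}\Big[\int_\delta^\infty e^{-nx}\frac{dx}x-\int_{y(\delta)}^\infty e^{-(n+\tau/2)y}\frac{dy}y\Big]=\log\Big(1+\frac\tau{2n}\Big),\end{aligned}$$
where the last step uses $y(\delta)/\delta\to1$. Add $\log a$ to both sides. ∎

The definition of $F_m$ gives
$$0\le F_m(a)\le\min\Big\{1,\frac1{m^2a}\Big\}\ \text{ on }(0,1],\qquad F_m(-\sinh^2v)=\frac{\sinh^2mv}{m^2\sinh^2v}\ge1.\tag{6}$$

**Lemma 7.** *The identities (3) hold. Let $k\ge0$, and let $Q$ be a polynomial with $Q\ge0$ on $[0,1]$ and $Q\ge1$ on $(-\infty,0]$. Then $P_{k,Q}$ is a polynomial of degree at most $k+\deg Q$, and on $(0,1]$*
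$$0\le R_{k,Q}(a)\le Q(a)\min\Big\{-\log a,\ \log\Big(1+\frac{3(1-a)}{k^2a}\Big)\Big\}.$$
*The second entry of the minimum is omitted when $k=0$.*

*Proof.* The first identity in (3) follows from partial fractions. For the second, write $a=\sin^2\varphi$ with $0<\varphi\le\pi/2$. The Poisson kernel formula reads
$$1+2\sum_{m\ge1}e^{-2mv}\cos2m\varphi=\frac{\sinh2v}{\cosh2v-\cos2\varphi}=\frac{x\coth v}{a+x}.$$
Subtracting this from its value at $\varphi=0$ gives $4\sum_me^{-2mv}\sin^2m\varphi=a\coth v/(a+x)$, as required.

By (3) and (4),
$$P_{k,Q}(a)=(1-a)\int_0^\infty\Big[\frac{1-Q(a)/Q(-x)}{a+x}+\frac{Q(a)}{Q(-x)}\sum_{m\le k}\lambda_m(x)F_m(a)\Big]\frac{dx}{1+x}.$$
The first numerator vanishes at $a=-x$, so the bracket is a polynomial in $a$ of degree less than $k+\deg Q$. For each $a\in(0,1]$ its modulus is at most $(1+Q(a))/(a+x)$, so the integral converges. Lagrange interpolation at fixed nodes shows that the integral is a polynomial with the same degree bound.

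The bounds $0\le R_{k,Q}(a)\le-Q(a)\log a$ follow from $Q(-x)\ge1$ and (3). For the remaining bound, note that $dx/(1+x)=2\tanh v\,dv$, so
$$\beta_m:=\int_0^\infty\frac{\lambda_m(x)}{1+x}\,dx\le8m^2\int_0^\infty v^2e^{-2mv}\,dv=\frac2m.\tag{7}$$
We also use $\sin^2y\le3y^2/(3+y^2)$. This is trivial for $y^2\ge3/2$. For $0<|y|<\pi$ it holds because the Laurent series $\csc^2y=y^{-2}+\frac13+\cdots$ has nonnegative coefficients.

Put $\tau=(1-a)/a=\cot^2\varphi\le\varphi^{-2}$. Then
$$(1-a)F_m(a)=\frac{\tau\sin^2m\varphi}{m^2}\le\frac{3\tau}{m^2+3\tau}.$$
Comparing a decreasing sum with its integral, we obtain
$$R_{k,Q}(a)\le Q(a)\sum_{m>k}\frac{6\tau}{m(m^2+3\tau)}\le Q(a)\log\Big(1+\frac{3\tau}{k^2}\Big).\qquad∎$$

### A.2 Proof of Theorem 1

By Bayes' rule, $\mathbb E[r_1|h]=1$ and $r_0$ has the size-biased law of $r_1$:
$$\mathbb E[f(r_0)\mid h]=\mathbb E[r_1f(r_1)\mid h].\tag{8}$$

**(a)** Put $C=Ur_0$ and $Z(c)=\mathbb E[\min\{r_1,c\}|h]$, so that $A=Z(C)/C$. By (8),
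$$\mathbb P(C\le c\mid h)=\mathbb E[r_1\min\{1,c/r_1\}\mid h]=Z(c).$$
Since $Z$ is continuous, $Z(C)$ is uniform given $h$. In the identity
$$-\log A=\log r_0+\log U-\log Z(C),$$
the variables $\log U$ and $\log Z(C)$ are integrable with the same mean. Taking expectations proves (a).

**(b)** Given $(\theta_0,h,U)$, the variables $X_1,X_2,\dots$ are independent, lie in $[0,1]$ and have mean $A$. Hence $X_1\cdots X_i$ has conditional mean $A^i$.

**(c)** The function $Z$ is nondecreasing and concave with $Z(0)=0$, so $c/Z(c)$ is nondecreasing. Two nondecreasing functions of $C$ are nonnegatively correlated. Therefore
$$\frac{\mathbb E[r_0^s|h]}{1+s}=\mathbb E[C^s|h]=\mathbb E[Z(C)^sA^{-s}|h]\ge\frac{\mathbb E[A^{-s}|h]}{1+s}.$$
If $r\le\kappa$, then $C\le\kappa$ and $A\ge Z(\kappa)/\kappa=1/\kappa$.

**(d)** Let $n=M+1$, and let $\bar w$ be the mean of $w_0,\dots,w_M$. The law of $(h,\theta_{0:M})$ has density $r_0$ with respect to a law that is exchangeable in $\theta_{0:M}$. So, given $h$ and the multiset $\{w_0,\dots,w_M\}$, the value $w_0$ is drawn from the multiset with probability proportional to size.

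In other words, $w_0/\bar w$ is a size-biased draw from the empirical distribution of the $w_\ell/\bar w$, which has mean one. The proof of (a) applies to this distribution, whose acceptance probability is $(1+X_1+\dots+X_M)/n$. Hence
$$\mathcal L(M)=\mathbb E\Big[-\log\frac{1+X_1+\dots+X_M}{n}\Big].$$
Replace the $X_\ell$ by conditionally independent Bernoulli variables with means $X_\ell$. By Jensen's inequality, this can only increase the right side. Given $(\theta_0,h,U)$, their sum is $\mathrm{Bin}(M,A)$, and Lemma 6 completes the proof. ∎

### A.3 Proof of Theorem 2

The first term of $n_j$ vanishes unless $2^j\le L/8$. Summing a geometric series and using $\sum_jp_j\le1$ gives
$$\deg Q_L\le\sum_j2^jn_j\le\frac{L/8}{1-2^{-1/2}}+\frac L{16}<\frac L2.$$
Write $P_L$ and $R_L$ for the functions (4) with $k=\lceil L/2\rceil$ and $Q=Q_L$. By (6) and Lemma 7, we have $\deg P_L\le L$. On $(0,1]$ we also have $0\le Q_L\le1$ and
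$$0\le R_L(a)\le Q_L(a)\min\Big\{-\log a,\ \log\Big(1+\frac{12(1-a)}{L^2a}\Big)\Big\}.\tag{9}$$
By Theorem 1(a,b), sSCE is a valid $L$-sample objective with gap $\mathbb E[R_L(A)]$.

**(i)** Both $k$ and every $n_j$ are nondecreasing in $L$, and each factor $F_m(a)/F_m(-x)$ lies in $[0,1]$. Hence the integrand in (4) is nonincreasing in $L$. Together with (9), this gives $0\le P_L(a)\uparrow-\log a$. Apply monotone convergence.

**(ii)** If $12/L^2\le1/(2M+2)$, then (9) gives
$$P_L(a)\ge-\log\Big(a+\frac{1-a}{2(M+1)}\Big).$$
Apply Theorem 1(d).

**(iii)** Given $a\in(0,1]$, let $j\ge1$ be the least integer with $4^{j-1}a\ge1$. Then $2^j\le4/\sqrt a$, and $F_{2^j}(a)\le1/4$ by (6). With $y=L^2a$, it follows that
$$Q_L(a)\le4^{-n_j},\qquad n_j\ge y^{1/4}/\sqrt{32}-1.$$
So (9) gives $R_L(a)\le C_s(L^2a)^{-s}$, where
$$C_s=\sup_{y>0}\ y^s\,4^{1-y^{1/4}/\sqrt{32}}\log(1+12/y)<\infty.$$
Take expectations and use Theorem 1(c). The explicit bound for $s=1$ follows from (9), Jensen's inequality and $\mathbb E[1/A]\le\mu_1$.

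**(iv)** Take $j=1+\lceil\log_4\kappa\rceil$. Since $A\ge1/\kappa$, we have $Q_L(A)\le4^{-n_j}$, and by (9) the gap is at most $4^{-n_j}\mathcal I$. Moreover $2^j\le4\sqrt\kappa$ and $j(j+1)\le6\log^2(e\kappa)$, so
$$n_j\ge\frac{L}{384\sqrt\kappa\,\log^2(e\kappa)}-1.$$
The claim follows because $(\log4)/384>1/300$. ∎

### A.4 Proof of Theorem 3

**Two-level models.** For $\eta\in[0,1)$ and $a\in[0,1]$, put $q=a+\eta(1-a)$ and suppose $q>0$. Let $\theta$ be uniform on a circle of circumference $1/q$. The first outcome has density $1$ on the arc of length $a/q$ starting at $\theta$, and density $\eta$ elsewhere. The policy makes all later experiments uninformative, with likelihood one.

The marginal density is $q$. The values $w_0,\dots,w_L\in\{\eta,1\}$ are independent, with $\mathbb P(w_0=1)=a/q$ and $\mathbb P(w_\ell=1)=a$ for $\ell\ge1$.

In this subsection we take $\eta=0$. Then $w_0=1$, $r_0=1/a$ and $\mathcal I=-\log a$. Summing over the values of $w_{1:L}$ shows that any $L$-sample objective equals $P(a)$ for a polynomial $P$ of degree at most $L$. Write $R(a)=-\log a-P(a)$.

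**A Fourier expansion.** For $\kappa>1$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, define
$$q(\varphi)=\frac{|1-\rho e^{i\varphi}|^2}{(1+\rho)^2},\qquad\text{so that}\qquad-\log q(\varphi)=2\log(1+\rho)+\sum_{k\ne0}\frac{\rho^{|k|}}{|k|}e^{ik\varphi}.\tag{10}$$
The function $q(\varphi)$ is affine in $\cos\varphi$ and has range $[1/\kappa,1]$.

Put $d=L+1$ and $\psi(\varphi)=(1-\rho^2)e^{id\varphi}(1-\rho e^{i\varphi})^{-2}$. Over a period, $|\psi|$ has mean one and $P(q(\varphi))\psi(\varphi)$ has mean zero. Integrating $R(q(\varphi))$ against $\psi$ therefore gives
$$\max_{[1/\kappa,1]}|R|\ge(1-\rho^2)\rho^d\sum_{k\ge0}\frac{(k+1)\rho^{2k}}{d+k}\ge\frac{\rho^d}{d(1-\rho^2)+2\rho^2}.$$
The last step is Jensen's inequality for the probability weights $(1-\rho^2)^2(k+1)\rho^{2k}$, whose mean is $2\rho^2/(1-\rho^2)$.

Choose $\kappa=d^2$. Then $\rho^d=\big(\frac{d-1}{d+1}\big)^d\ge1/9$ and $d(1-\rho^2)\le4$. A valid objective has $R\ge0$, so
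$$R(a_*)\ge1/54\quad\text{for some }a_*\in[d^{-2},1].\tag{11}$$

**(a)** Consider the model with $a=a_*$, and let $N\sim\mathrm{Bin}(M,a_*)$. By the hypothesis and Jensen's inequality,
$$\frac1{54}\le\mathcal I-\mathcal L(M)=\mathbb E\log\frac{1+N}{(M+1)a_*}\le\frac1{(M+1)a_*}\le\frac{d^2}{M+1}.$$

**(b)** Put $\epsilon=d^{-2s}$. Let the outcome space be the disjoint union of a circle of circumference $\epsilon/a_*$ and an interval of length $1-\epsilon$. Let $\theta$ be uniform on the circle. The outcome has density one on the interval and on the arc of length $\epsilon$ starting at $\theta$, and zero elsewhere.

The likelihood values and ratios are distributed as in the model $a=a_*$ with probability $\epsilon$, and as in the model $a=1$ otherwise. Hence $\mu_s=1-\epsilon+\epsilon a_*^{-s}\le2$, while the gap is $\epsilon R(a_*)+(1-\epsilon)R(1)\ge\epsilon/54$.

**(c) Sufficiency.** In (5), take $p_1=0$ and $p_{j+1}=2^{j+5}\gamma_j$. These weights sum to at most one, which is all that the proofs of Theorem 2(i)–(iii) require of them. If $r\le4^j$, the argument for part (iv) bounds the gap by
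$$4^{-n_{j+1}}\mathcal I\le4^{1-\gamma_jL}\log(4^j).$$

**Necessity.** Now let $P_L$ be the polynomial associated with $\mathcal B_L$ in the models with $\eta=0$, and put $R_L(a)=-\log a-P_L(a)$. Then
$$D_L(a)=-aR_L'(a)=1+aP_L'(a)$$
is a polynomial of degree at most $L$ with $D_L(0)=1$.

Fix $j$ and work on $E_j=[4^{-j},4^{1-j}]$, allowing constants to depend on $j$. By assumption, $|R_L|=O(e^{-\gamma_jL})$ there. Rescaling (10) with $\rho=1/3$ gives the Chebyshev series of $-\log a$ on $E_j$. Let $\sigma_L$ be its partial sum of degree $L$. Since $|\mathsf T_k'|\le k^2$ on $[-1,1]$, both $-\log a-\sigma_L(a)$ and its derivative are $O(L3^{-L})$.

As $\gamma_j<\log3$, we get $|\sigma_L-P_L|=O(e^{-\gamma_jL})$. Markov's inequality states that $\max_E|p'|\le2L^2|E|^{-1}\max_E|p|$ for a polynomial $p$ of degree at most $L$ on an interval $E$. Applying it to $\sigma_L-P_L$ gives
$$\max_{E_j}|D_L|=O(L^2e^{-\gamma_jL}).\tag{12}$$

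Next fix $J\ge1$, and take $\kappa=4^J$ with the corresponding $\rho$. The function
$$f(z)=z^LD_L\Big(\frac{(1-\rho z)(1-\rho/z)}{(1+\rho)^2}\Big)$$
is a polynomial with $f(\rho)=\rho^L$ and $|f(e^{i\varphi})|=|D_L(q(\varphi))|$. Since $\log|f|$ is subharmonic, its value at $\rho$ is at most its Poisson integral. The Poisson kernel at $\rho$ equals $1/(\sqrt\kappa\,q(\varphi))$, so
$$L\log\rho\le\int_{1/\kappa}^1\log|D_L(q)|\,\nu(dq),\qquad\nu(dq)=\frac{dq}{\pi\sqrt\kappa\,q\sqrt{(q-1/\kappa)(1-q)}}.$$
The probability measure $\nu$ has density at least $q^{-3/2}/(\pi\sqrt\kappa)$. Hence $\nu(E_j)\ge2^j/(\pi\sqrt\kappa)$ for $j\le J$. Insert (12), divide by $L$ and let $L\to\infty$ to obtain
$$\sum_{j\le J}2^j\gamma_j\le\pi\sqrt\kappa\,\log(1/\rho).$$
The right side tends to $2\pi$ as $J\to\infty$. ∎

### A.5 Proof of Theorem 4

Let $\alpha(a)=(\kappa+1-2\kappa a)/(\kappa-1)$, which maps $[1/\kappa,1]$ onto $[-1,1]$, and set
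$$Q(a)=\frac{1+\mathsf T_L(\alpha(a))}{1+\mathsf T_L(\alpha(0))}.$$
Since $\alpha(0)=(\rho+\rho^{-1})/2$, the denominator is at least $\rho^{-L}/2$. Thus $Q\ge0$ on $[0,1]$, $Q\ge1$ on $(-\infty,0]$, and $Q\le4\rho^L$ on $[1/\kappa,1]$.

**The case $\kappa=\kappa_2$.** Take $\mathcal B=\mathbb E[P_{0,Q}(A)]$. By Lemma 7 and Theorem 1, this is a valid $L$-sample objective. Under (1) we have $A\ge1/\kappa$, so its gap is at most $4\rho^L\,\mathbb E[-\log A]=4\rho^L\mathcal I$.

**The case $\kappa=1/\kappa_1$.** For $u\ge1$, define
$$Y_\ell(u)=\Big(\frac{w_\ell}{uw_0}-1\Big)_+,\qquad\tilde A(u)=1+\mathbb E[Y_1(u)\mid\theta_0,h].$$
With $\tilde Z(c)=\mathbb E[\max\{r_1,c\}|h]$, we have $\tilde A(u)=\tilde Z(ur_0)/(ur_0)$. The ratio $\tilde Z(c)/c$ is nonincreasing. It equals $\kappa$ at $c=\kappa_1$ and equals one for $c\ge\kappa_2$. Hence $\tilde A(u)\in[1,\kappa]$.

Use (8), the substitution $c=ur_1$, and $\tilde Z'(c)=\mathbb P(r_1\le c|h)$ almost everywhere. This gives
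$$\begin{aligned}\mathbb E\Big[\int_1^\infty\log\tilde A(u)\,du\,\Big|\,h\Big]&=\mathbb E\Big[\int_{r_1}^{\kappa_2}\log\frac{\tilde Z(c)}c\,dc\,\Big|\,h\Big]\\&=\int_1^{\kappa_2}\log z\,dz-\mathbb E\Big[\int_{r_1}^{\kappa_2}\log c\,dc\,\Big|\,h\Big]=\mathbb E[r_1\log r_1\mid h].\end{aligned}$$
Therefore
$$\mathcal I=\mathbb E\int_1^\infty\log\tilde A(u)\,du.\tag{13}$$

As in Lemma 7,
$$\tilde P(a)=(a-1)\int_0^\infty\frac{1-Q(a/\kappa)/Q(-x/\kappa)}{a+x}\,\frac{dx}{1+x}$$
is a polynomial of degree at most $L$ that vanishes at $1$. The first identity in (3) holds for all $a>0$, so on $[1,\kappa]$
$$(1-4\rho^L)\log a\le\tilde P(a)\le\log a.$$
Write $\tilde P(a)=\sum_{i=1}^Lc_i(a-1)^i$, and take the integrand
$$G=\int_1^\infty\sum_{i=1}^Lc_i\,Y_1(u)\cdots Y_i(u)\,du.$$
Under (1), each $Y_\ell(u)$ is bounded and vanishes for $u\ge\kappa_2/\kappa_1$, so $G$ is bounded. Conditional independence gives $\mathbb EG=\mathbb E\int_1^\infty\tilde P(\tilde A(u))\,du$. The required inequalities now follow from (13).

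**The converse.** Use the two-level models of §A.4 with $\eta=1/\kappa$. As $a$ ranges over $[0,1]$, $q$ ranges over $[1/\kappa,1]$. The ratios $\eta/q$ and $1/q$ lie in $[1/\kappa,\kappa]\subseteq[\kappa_1,\kappa_2]$, so (1) holds.

In these models $q\mathcal I=\eta(1-a)\log\eta-q\log q$. Conditioning on $w_0$ shows that $q\mathcal B$ is a polynomial of degree at most $L+1$ in $a$. Since $a$ is affine in $q$,
$$q(\mathcal I-\mathcal B)=-q\log q-P(q),\qquad\deg P\le L+1.$$
Substitute $q=q(\varphi)$ and take the Fourier coefficient of order $n=L+2$. The polynomial contributes nothing. By (10), the coefficient is
$$\frac1{(1+\rho)^2}\Big[\frac{(1+\rho^2)\rho^n}{n}-\frac{\rho^n}{n-1}-\frac{\rho^{n+2}}{n+1}\Big]=-\frac{\rho^n}{(1+\rho)^2}\Big[\frac1{n(n-1)}-\frac{\rho^2}{n(n+1)}\Big].$$
Its modulus is at least
$$\frac{\rho^n(1-\rho^2)}{(1+\rho)^2n^2}=\frac{\rho^n}{\sqrt\kappa\,n^2}.$$
A Fourier coefficient is bounded by the maximum modulus of the function, and $q\le1$. This proves the claim. ∎

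### A.6 Proof of Proposition 5

Split $w_0,\dots,w_L$ into consecutive blocks of size $b$, with means $\bar w_0,\dots,\bar w_K$. Consider the auxiliary model whose parameter consists of $b$ independent prior draws, and whose likelihood for $h$ is the mean of their likelihoods. By symmetry within the first block, $(h,\bar w_0,\dots,\bar w_K)$ has the law of the history and likelihood values in this model.

The information gain of the auxiliary model is $\mathcal I-\mathcal L(b-1)$. Its sPCE bound with $n-1$ contrastive samples is $\mathcal L(bn-1)-\mathcal L(b-1)$. Theorem 1 applies to it, because the proof never uses the product form of the likelihood.

Take $P=P_{K,1}$ and $n=\lfloor K^2/6\rfloor$. Lemma 7 gives
$$-\log\Big(a+\frac{1-a}{2n}\Big)\le P(a)\le-\log a.$$
Evaluate $G_P$ on the block means and set $\mathcal B=\mathbb E[g_{b-1}+G_P]$. Theorem 1(a,b,d) then gives $\mathcal L(bn-1)\le\mathcal B\le\mathcal I$.

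It remains to bound $G_P$. We have $P(a)=(1-a)\sum_{m\le K}\beta_mF_m(a)$, with $0\le\beta_m\le2/m$ by (7). The zeros of $F_m$ are real and positive, so its coefficients alternate in sign. By (6), their absolute values sum to
$$F_m(-1)\le\frac{(3+2\sqrt2)^m}{4m^2}.$$
Since every $X_\ell$ lies in $[0,1]$, we conclude that $|G_P|\le\sum_{m\le K}6^m/m^3\le6^K$. ∎
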